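# Sharp Spectral Conditions for the Extreme Solvents of Quadratic Matrix Equations with M-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a nonnegative nonsingular matrix of order $n$, and let $B$, $C$ be nonsingular M-matrices with $B^{-1}C\ge0$. Yu and Dong studied $AX^2+BX+C=0$ under Eisenfeld's condition $\|B^{-1}A\|\,\|B^{-1}C\|<1/4$. We determine the best constant when the two norms are replaced by spectral radii. If
$$\rho(B^{-1}A)\,\rho(B^{-1}C)<\frac{n^n}{(n+1)^{n+1}},$$
then the dominant and minimal solvents exist, and the doubling algorithm of Yu and Dong converges monotonically and quadratically. For every $n$ this constant is the largest possible, even for diagonal $A$, symmetric tridiagonal $B$ and bidiagonal $C$. Below the threshold we find the exact worst-case convergence factor. For the dimension-free condition $\|B^{-1}A\|\,\|(B^{-1}C)^k\|^{1/k}<\gamma_k$, in the 2-norm or the $\infty$-norm, we show that the best constant is asymptotic to $1/k$. If the hypothesis $B^{-1}C\ge0$ is dropped, then already for $n=4$ no positive constant works, either for spectral radii or for any $k\ge2$.

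**Key words.** quadratic matrix equation, extreme solvents, M-matrix, spectral radius, structure-preserving doubling algorithm, maximum principle

**AMS Subject Classification.** 15A24; 15B48; 65F45

## 1. Introduction

This paper deals with the quadratic matrix equation (QME)
$$AX^2+BX+C=0,\qquad A,B,C\in\mathbb R^{n\times n},\tag{1.1}$$
under the hypotheses of Yu and Dong [13]:

**(H)** *$A\ge0$ is nonsingular, $B$ and $C$ are nonsingular M-matrices, and $B^{-1}C\ge0$.*

This sign pattern is taken from damped mass-spring systems [11], but no symmetry is assumed. We write
$$P=B^{-1}A,\qquad Q=B^{-1}C,\qquad p=\rho(P),\qquad q=\rho(Q),$$
where $\rho$ is the spectral radius. Under (H), both $P$ and $Q$ are nonnegative and nonsingular.

Let $\lambda_1,\dots,\lambda_{2n}$, with $|\lambda_1|\ge\dots\ge|\lambda_{2n}|$, be the eigenvalues of the quadratic eigenvalue problem (QEP)
$$(\lambda^2A+\lambda B+C)x=0.\tag{1.2}$$
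Suppose that $|\lambda_n|>|\lambda_{n+1}|$. A solvent, that is, a solution of (1.1), is *dominant* if its eigenvalues are $\lambda_1,\dots,\lambda_n$, and *minimal* if they are $\lambda_{n+1},\dots,\lambda_{2n}$ [9]. These are the two *extreme solvents*. If $|\lambda_n|=|\lambda_{n+1}|$, neither exists.

Eisenfeld [5] obtained two solvents from the condition
$$\|P\|\,\|Q\|<1/4.\tag{1.3}$$
Yu and Dong [13] introduced an M-matrix structure-preserving doubling (MSD) algorithm and showed that it is well defined under (H) and (1.3). They proved that it converges quadratically and yields the extreme solvents when
$$\|P\|+\|Q\|<1.\tag{1.4}$$
A rescaling of $X$ turns (1.3) into (1.4). Later work on the case $A=I$, by Yu, Dong, Tang and Wen [14] and by Chen [3], assumes instead that $B-C-I$ is a nonsingular M-matrix. More generally, the Perron–Frobenius theory of matrix polynomials provides solvents when $\rho(w^{-1}P+wQ)<1$ for some $w>0$; see [2, 6, 7] for results of this type. That criterion involves $P$ and $Q$ jointly. It does not say how small each of them has to be.

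A norm can greatly exceed the spectral radius, and the usual norms change under diagonal similarities that leave (H) and the eigenvalues unchanged. The furthest one can go in (1.3) is to minimize each factor separately over all operator norms, which gives $pq$. If $A$, $B$, $C$ are all symmetric, the norm $(x^TBx)^{1/2}$ minimizes both factors at once, and $pq<1/4$ suffices. For arbitrary nonnegative $P$ and $Q$, no positive bound on $pq$ suffices (Example 5.2). We show that the class (H) lies between these cases, with threshold
$$c_n=\frac{n^n}{(n+1)^{n+1}}\qquad\Big(c_1=\tfrac14,\quad c_2=\tfrac4{27},\quad c_3=\tfrac{27}{256},\quad c_n\sim\tfrac1{\mathrm en}\Big).$$
Our results, all under (H), are as follows.

1. If $pq<c_n$, the extreme solvents exist and the MSD algorithm converges quadratically (Theorems 3.1 and 4.1). This covers equations that violate (1.3) in every submultiplicative norm (Remark 5.1).
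2. For every $n$ and all $p,q>0$ with $pq>c_n$, there is an equation without extreme solvents (Theorem 5.1). For odd $n$ there is one without any real solvent (Theorem 5.2).
3. For given $n,p,q$ with $pq<c_n$, the worst-case convergence factor of the algorithm is exactly $\alpha/\beta$. Here $\alpha<\beta$ are the roots of $w(1-qw)^n=p$ in $(0,1/q)$ (Theorem 5.1).
4. In the 2-norm and the $\infty$-norm, the best bound on $\|P\|\,\|Q^k\|^{1/k}$ that guarantees extreme solvents in all dimensions is $(1+o(1))/k$ as $k\to\infty$ (Theorems 3.2 and 5.3).

The main tool is the entrywise inequality $Q^kB^{-1}\le h_kB^{-1}$, where $h_k$ is the complete homogeneous symmetric polynomial of degree $k$ in the eigenvalues of $Q$. We prove it by comparing sums over paths with permanents. For diagonal $C$, these quantities are familiar moments in the theory of Markov loops and permanental processes [4, 10], and we claim no novelty for the inequality in that case. For general $C$, the matrix $B-wC$ need not be a Z-matrix, and our proof uses only a maximum principle. The dimension-free result combines the same principle with an inequality of Grigor'yan and Verbitsky [8]. To our knowledge, results 1–4 are new.

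Inequalities between matrices or vectors are entrywise. We write $\mathbf 1$ for the vector of ones, $e_i$ for the unit vectors, and $N=\sum_{i<n}e_ie_{i+1}^T$ for the upper shift. A *monotone operator norm* is one induced by a vector norm for which $|x|\le|y|$ implies $\|x\|\le\|y\|$. For such a norm, $0\le U\le V$ implies $\|U\|\le\|V\|$. A Z-matrix is a real square matrix with nonpositive off-diagonal entries. We use the following standard characterization [12].

**Lemma 1.1** *A Z-matrix $M$ is a nonsingular M-matrix if and only if $M^{-1}\ge0$, and if and only if $Mu>0$ for some $u>0$. In particular, its principal submatrices are then nonsingular M-matrices.*

We also recall that every solvent $Y$ gives a factorization
$$\lambda^2A+\lambda B+C=(\lambda A+AY+B)(\lambda I-Y).\tag{1.5}$$

Section 2 proves the inequalities for the powers of $Q$. Section 3 derives the sufficient conditions, and Section 4 treats the MSD algorithm. The examples that prove sharpness are in Section 5, and Section 6 contains final comments.

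## 2. Two inequalities for the powers of $B^{-1}C$

In this section we assume only that $B$ is a nonsingular M-matrix, $C$ is a Z-matrix and $Q=B^{-1}C\ge0$. Fix a vector $f>0$ with $Bf\ge0$, and put
$$D_f=\operatorname{diag}(f),\qquad K=D_f^{-1}QD_f\ge0 .$$
The matrix $K$ satisfies a maximum principle.

**Lemma 2.1** *Let $g\ge0$ vanish outside an index set $J$, and let $t\ge0$. If $(Kg)_i\le t$ for all $i\in J$, then $Kg\le t\mathbf 1$.*

**Proof.** Put $y=tf-QD_fg$, so that $y_J\ge0$. Let $J'$ be the complement of $J$. For $i\in J'$, the number $(CD_fg)_i$ involves only off-diagonal entries of $C$. Hence
$$(By)_i=t(Bf)_i-(CD_fg)_i\ge0 .$$
It follows that $B_{J'J'}y_{J'}\ge-B_{J'J}y_J\ge0$, and Lemma 1.1 gives $y_{J'}\ge0$. □

Define $h_k$ by
$$\sum_{k\ge0}h_kw^k=\frac1{\det(I-wQ)}=\exp\sum_{m\ge1}\frac{\operatorname{tr}Q^m}{m}\,w^m .$$
Expanding the exponential gives the classical cycle formula
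$$k!\,h_k=\sum_{\sigma}\ \prod_{c}\operatorname{tr}Q^{|c|},\tag{2.1}$$
where $\sigma$ runs over the permutations of $\{1,\dots,k\}$, and $c$ runs over the cycles of $\sigma$.

**Theorem 2.1** *For every $k\ge0$,*
$$Q^kB^{-1}\le h_kB^{-1}.\tag{2.2}$$
*Consequently, if $w\ge0$ and $wq<1$, then*
$$(I-wQ)^{-1}B^{-1}\le\frac{B^{-1}}{\det(I-wQ)}\le\frac{B^{-1}}{(1-wq)^n}.\tag{2.3}$$

**Proof.** Fix indices $j_1,\dots,j_k\in\{1,\dots,n\}$, with repetitions allowed. For a set $\Sigma\subseteq\{1,\dots,k\}$ with $r$ elements, define a vector $\pi_\Sigma$ by
$$\pi_\Sigma(i)=\sum_{(a_1,\dots,a_r)}K_{i,j_{a_1}}K_{j_{a_1},j_{a_2}}\cdots K_{j_{a_{r-1}},j_{a_r}},$$
where the sum is over all orderings of $\Sigma$. Let $\operatorname{per}(\Sigma)$ be the permanent of $(K_{j_a,j_b})_{a,b\in\Sigma}$. Let $\operatorname{cyc}(\Sigma)$ be the part of this permanent that comes from permutations consisting of a single cycle. We set $\pi_\varnothing=\mathbf 1$ and $\operatorname{per}(\varnothing)=1$. We show by induction on $r$ that
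$$\pi_\Sigma\le\operatorname{per}(\Sigma)\,\mathbf 1.\tag{2.4}$$

Let $r\ge1$, and first take $i=j_a$ with $a\in\Sigma$. Cut each ordering of $\Sigma$ just after the element $a$. The first piece contributes the weight of a cycle through $a$, and each such cycle corresponds to exactly one first piece. The second piece starts again at $j_a$. By the induction hypothesis,
$$\pi_\Sigma(j_a)=\sum_{\Gamma:\ a\in\Gamma\subseteq\Sigma}\operatorname{cyc}(\Gamma)\,\pi_{\Sigma\setminus\Gamma}(j_a)\le\sum_{\Gamma:\ a\in\Gamma\subseteq\Sigma}\operatorname{cyc}(\Gamma)\operatorname{per}(\Sigma\setminus\Gamma)=\operatorname{per}(\Sigma).$$
The last equality groups the permutations of $\Sigma$ by the cycle containing $a$.

Next, grouping the orderings by their first element gives
$$\pi_\Sigma=Kg,\qquad g=\sum_{a\in\Sigma}\pi_{\Sigma\setminus\{a\}}(j_a)\,e_{j_a}\ge0 .$$
The vector $g$ vanishes outside $\{j_a:a\in\Sigma\}$, and we have just proved the bound on that set. Lemma 2.1 extends it to every $i$, which proves (2.4).

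Now take $\Sigma=\{1,\dots,k\}$ and sum (2.4) over all choices of $j_1,\dots,j_k$. The left side becomes $k!\,K^k\mathbf 1$. On the right, a permutation $\sigma$ contributes $\prod_c\operatorname{tr}K^{|c|}$. Since $K$ is similar to $Q$, (2.1) gives $K^k\mathbf 1\le h_k\mathbf 1$, that is, $Q^kf\le h_kf$.

Choosing $f=B^{-1}(e_l+\varepsilon\mathbf 1)>0$ and letting $\varepsilon\downarrow0$ proves column $l$ of (2.2). The first inequality in (2.3) follows by summing the power series. For the second, $\det(I-wQ)$ is positive and is a product of $n$ numbers of modulus at least $1-wq$. □

The second inequality compares low powers of $Q$ with a higher one, and does not involve $n$.

**Theorem 2.2** *For $k\ge1$, $0\le j\le k$ and $\tau>0$,*
$$\frac{j!}{\tau^j}\,Q^jB^{-1}\le\Big(1-\frac jk\Big)B^{-1}+\frac jk\,\frac{k!}{\tau^k}\,Q^kB^{-1}.\tag{2.5}$$

**Proof.** Products and powers of vectors are taken entrywise. For $g\ge0$ and $s>1$ we have
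$$(Kg)^s\le s\,K\big(g\,(Kg)^{s-1}\big).\tag{2.6}$$
This is the inequality of Grigor'yan and Verbitsky [8, Remark 2.6], and we include its short proof. Fix $i$, and put $y=Kg$ and $\mu_l=K_{il}g_l$, so that $\sum_l\mu_l=y_i$. Lemma 2.1, applied to the restriction of $g$ to $\{l:y_l\le t\}$, gives $\sum_{y_l\le t}\mu_l\le t$. Therefore
$$\sum_l\mu_ly_l^{s-1}=(s-1)\int_0^\infty t^{s-2}\sum_{y_l>t}\mu_l\,dt\ \ge\ (s-1)\int_0^{y_i}t^{s-2}(y_i-t)\,dt=\frac{y_i^s}{s},$$
which is (2.6).

Let $v_j=j!\,K^j\mathbf 1$. We claim that $v_{j-1}\le v_j^{(j-1)/j}$ for $j\ge1$. For $j=1$ both sides equal $\mathbf 1$. Assume the claim for $j$, apply (2.6) with $g=K^{j-1}\mathbf 1$ and $s=1+1/j$, and multiply by $(j!)^{1+1/j}$. This gives
$$v_j^{1+1/j}\le(j+1)K\big(v_{j-1}v_j^{1/j}\big)\le(j+1)Kv_j=v_{j+1},$$
which is the claim for $j+1$.

Hence $v_j\le v_k^{j/k}$ for $j\le k$. (The case $j=1$ is contained in [8, Corollary 2.8].) By the weighted arithmetic–geometric mean inequality,
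$$\tau^{-j}v_j\le(1-j/k)\mathbf 1+(j/k)\,\tau^{-k}v_k .$$
Multiply by $D_f$, and let $f$ tend to the columns of $B^{-1}$ as before. □

## 3. Sufficient conditions for the existence of extreme solvents

We call $w>0$ *admissible* if $I-w^{-1}P-wQ$ is a nonsingular M-matrix. By Lemma 1.1, this means that
$$(w^{-1}P+wQ)u<u\quad\text{for some }u>0.\tag{3.1}$$
The next lemma is a form of the known Perron–Frobenius criterion mentioned in Section 1.

**Lemma 3.1** *Assume (H).*

*(a) If $w>0$, $wq<1$ and $\rho\big((I-wQ)^{-1}P\big)<w$, then $w$ is admissible.*

*(b) If an admissible number exists, then there are nonsingular matrices $X,Z\ge0$ with*
$$X=Q+PX^2,\qquad Z=P+QZ^2,\tag{3.2}$$
*such that $Xu<u/w$ and $Zu<wu$ whenever (3.1) holds. The matrices $-X$ and $-Z^{-1}$ are the minimal and dominant solvents of (1.1), and $|\lambda_{n+1}|<1/w<|\lambda_n|$ for every admissible $w$.*

**Proof.** (a) The Z-matrix $I-w^{-1}P-wQ$ is the product of $I-wQ$ and $I-w^{-1}(I-wQ)^{-1}P$. Both factors have nonnegative inverses.

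(b) The sequences defined by $X_{j+1}=Q+PX_j^2$ and $Z_{j+1}=P+QZ_j^2$, with $X_0=Z_0=0$, are nondecreasing. By (3.1) and induction, $X_ju\le u/w$ and $Z_ju\le wu$. They therefore converge to solutions of (3.2), which do not depend on $w$ or $u$. Substituting these bounds into (3.2) and using (3.1) makes them strict. Thus $\rho(X)<1/w$ and $\rho(Z)<w$.

Since $(I-PX)X=Q$ and $(I-QZ)Z=P$, both matrices are nonsingular, and $-X$ and $-Z^{-1}$ solve (1.1). Their spectra lie inside and outside the circle $|\lambda|=1/w$, respectively. By (1.5), together they account for all $2n$ eigenvalues of the QEP. □

**Theorem 3.1** *Assume (H). Every $w\in(0,1/q)$ with*
$$p<w\det(I-wQ)\tag{3.3}$$
*is admissible. In particular, suppose that $pq<c_n$, and let $\alpha<\beta$ be the roots of $w(1-qw)^n=p$ in $(0,1/q)$. Then every $w\in(\alpha,\beta)$ is admissible, the extreme solvents exist, and*
$$|\lambda_{n+1}|\le1/\beta<1/\alpha\le|\lambda_n|.\tag{3.4}$$

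**Proof.** Multiplying (2.3) on the right by $A\ge0$ gives
$$0\le(I-wQ)^{-1}P\le\frac{P}{\det(I-wQ)} .$$
The spectral radius is monotone on nonnegative matrices. Hence (3.3) implies the hypothesis of Lemma 3.1(a).

On $[0,1/q]$ the function $w(1-qw)^n$ increases from $0$ to its maximum $c_n/q$, attained at $w=1/((n+1)q)$, and then decreases to $0$. So if $pq<c_n$, it exceeds $p$ exactly on an interval $(\alpha,\beta)$. Since $\det(I-wQ)\ge(1-qw)^n$, condition (3.3) holds on this interval. Lemma 3.1(b) completes the proof. □

Taking $w=1$ gives a spectral replacement for (1.4). If
$$q<1\quad\text{and}\quad p<(1-q)^n,\tag{3.5}$$
then $|\lambda_{n+1}|<1<|\lambda_n|$.

We next give conditions that do not involve the dimension. For $k\ge1$, let
$$\theta_k=\max_{x>0}\ \frac{x\,(1-x^k/k!)}{\sum_{j=0}^{k-1}x^j/j!}.$$
Then $\theta_1=1/4$, and the choice $x=1$ shows that $\theta_k\ge(1-1/k!)/\mathrm e$.

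**Theorem 3.2** *Assume (H). Suppose that, for some $k\ge1$ and some monotone operator norm,*
$$\|P\|\,\big(k!\,\|Q^k\|\big)^{1/k}<\theta_k.\tag{3.6}$$
*Then an admissible number exists, and so do the extreme solvents.*

**Proof.** Put $\tau=(k!\|Q^k\|)^{1/k}>0$. Let $x$ attain the maximum that defines $\theta_k$, and put $w=x/\tau$. Then $\|w^kQ^k\|=x^k/k!<1$, so $wq<1$. Multiplying (2.5) on the right by $A$ and taking norms gives
$$\|Q^jP\|\le\frac{\tau^j}{j!}\|P\|,\qquad0\le j\le k .$$
Since $(I-wQ)^{-1}P=(I-w^kQ^k)^{-1}\sum_{j<k}w^jQ^jP$, we obtain
$$\|(I-wQ)^{-1}P\|\le\frac{\sum_{j<k}x^j/j!}{1-x^k/k!}\,\|P\|=\frac{x\|P\|}{\theta_k}<\frac x\tau=w .$$
Now Lemma 3.1 applies. □

For $k=1$, condition (3.6) is Eisenfeld's condition (1.3).

## 4. Convergence of the MSD algorithm

**Algorithm 4.1** (MSD algorithm [13]). Set $F=-Q$, $E_0=G_0=I$, $S_0=0$ and $T_0=P$. For $k\ge0$, put $W_k=G_k+FS_k$ and
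$$\begin{aligned}E_{k+1}&=E_kW_k^{-1}FE_k,&\qquad G_{k+1}&=G_k+T_kW_k^{-1}FE_k,\\ S_{k+1}&=S_k+E_kW_k^{-1}T_k,&\qquad T_{k+1}&=-T_kW_k^{-1}T_k .\end{aligned}$$

The analysis in [13] rests on (1.3) and (1.4), so we have to check that admissibility is enough. The argument follows the standard one for cyclic reduction and doubling with nonnegative data [1, 3].

**Theorem 4.1** *Assume (H), and suppose that an admissible number exists, as it does under $pq<c_n$ or (3.6). Let $X,Z$ be as in Lemma 3.1, and put $G_\infty=I-PX$. Then every $W_k$ is a nonsingular M-matrix, $S_k$ increases to $Z$, and $G_k$ decreases to $G_\infty$. Moreover,*
$$0\le Z-S_k\le X^{2^k-1}Z^{2^k},\qquad0\le G_k-G_\infty\le Z^{2^k}X^{2^k}.\tag{4.1}$$
*The convergence factor $r=\limsup_k\|G_k-G_\infty\|^{1/2^k}$ satisfies $r\le|\lambda_{n+1}/\lambda_n|<1$. If $P$ is irreducible, then $r=|\lambda_{n+1}/\lambda_n|$.*

**Proof.** Put $\hat E_0=I$ and $\hat T_0=P$. For $k\ge1$, put $\hat E_k=-E_k$ and $\hat T_k=-T_k$. The recurrences become
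$$\begin{aligned}\hat E_{k+1}&=\hat E_kW_k^{-1}Q\hat E_k,&\qquad G_{k+1}&=G_k-\hat T_kW_k^{-1}Q\hat E_k,\\ S_{k+1}&=S_k+\hat E_kW_k^{-1}\hat T_k,&\qquad\hat T_{k+1}&=\hat T_kW_k^{-1}\hat T_k .\end{aligned}$$
Take $w$ and $u$ as in (3.1), write $m=2^k$, and let $H_k=w^{-m}\hat T_k+w^mQ\hat E_k$.

We claim that $\hat E_k,\hat T_k\ge0$, that $W_k$ is a Z-matrix, and that $(W_k-H_k)u>0$. For $k=0$ this is (3.1). If the claim holds for $k$, then $W_ku>0$. So $W_k$ is a nonsingular M-matrix, and $W_k^{-1}H_ku\le u$. The recurrences give $\hat E_{k+1},\hat T_{k+1}\ge0$, $S_{k+1}\ge S_k$ and $G_{k+1}\le G_k$. Thus $W_{k+1}\le W_k$ is a Z-matrix. They also give
$$W_{k+1}-H_{k+1}=W_k-H_kW_k^{-1}H_k .$$
Hence $(W_{k+1}-H_{k+1})u\ge(W_k-H_k)u>0$, and the claim follows.

Next we verify the identities (compare [13, Section 4])
$$Z-S_k=\hat E_kZ^m,\qquad\hat T_k=(G_k-QZ)Z^m,\tag{4.2}$$
$$G_k-G_\infty=\hat T_kX^m,\qquad\hat E_k=(I-S_kX)X^{m-1}.\tag{4.3}$$
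For $k=0$ they follow from (3.2). If they hold for $k$, then, since $G_\infty X=Q$,
$$W_kZ^m=\hat T_k+Q\hat E_kZ^{2m},\qquad W_kX^m=Q\hat E_k+\hat T_kX^{2m}.$$
Multiply each of these on the left by $\hat E_kW_k^{-1}$ and by $\hat T_kW_k^{-1}$. Together with (4.2) and (4.3), this gives the four identities for $k+1$.

Since $S_k\ge0$ and $G_k\le I$, we get $\hat E_k\le X^{m-1}$ and $\hat T_k\le Z^m$. This proves (4.1). By Gelfand's formula both errors tend to zero, and $r\le\rho(X)\rho(Z)=|\lambda_{n+1}/\lambda_n|$.

Finally, $G_k-G_\infty=(G_k-QZ)Z^mX^m$. The first factor tends to the Z-matrix $I-PX-QZ$, which maps $u$ to a positive vector and is therefore nonsingular. If $P$ is irreducible, then $Z\ge P$ has a left Perron vector $y>0$. For a right Perron vector $x\ge0$ of $X$,
$$y^TZ^mX^mx=\big(\rho(Z)\rho(X)\big)^m\,y^Tx,\qquad y^Tx>0 .$$
Hence $r\ge\rho(X)\rho(Z)$. □

## 5. Examples and sharpness of the conditions

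**Example 5.1** Let $p,q_1,\dots,q_n>0$ be given, and let $\eta>0$. Put
$$L=I-N^T,\qquad D=\operatorname{diag}(1,\dots,1,\eta),\qquad\Lambda=\operatorname{diag}(q_1,\dots,q_n),$$
and define
$$A=a\eta\operatorname{diag}(1,\eta,\dots,\eta),\qquad B=LDL^T,\qquad C=LD\Lambda ,$$
where $a>0$ is chosen so that $\rho(B^{-1}A)=p$.

The matrix $B$ is a symmetric positive definite tridiagonal Z-matrix. It describes a chain of masses joined by unit dampers, with the last mass attached to the ground by a weak damper. The matrix $C$ is lower bidiagonal, with positive diagonal and negative subdiagonal. Both are nonsingular M-matrices. Also $Q=L^{-T}\Lambda$, where $L^{-T}$ is the upper triangular matrix of ones. Thus (H) holds, and $Q$ has the eigenvalues $q_1,\dots,q_n$.

Since $L^{-T}e_n=\mathbf 1$, we have $B^{-1}>0$, and $\eta B^{-1}\to\mathbf 1\mathbf 1^T$ as $\eta\to0$. Therefore $P>0$, $a\to p$, and
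$$P\to p\,\mathbf 1e_1^T\qquad(\eta\to0).\tag{5.1}$$

**Theorem 5.1** *In Example 5.1, let $q=\max_iq_i$ and $\varphi(w)=w\prod_i(1-q_iw)$.*

*(a) If $p>\max_{[0,1/q]}\varphi$, then for all small $\eta$ there is neither a dominant nor a minimal solvent. For $q_1=\dots=q_n=q$, this hypothesis is $pq>c_n$. Thus $c_n$ is the best constant for every $n$, and the bound on $p$ given by (3.3) is the best one for every prescribed positive spectrum of $Q$.*

*(b) If $q_1=\dots=q_n=q$ and $pq<c_n$, then $|\lambda_n|\to1/\alpha$ and $|\lambda_{n+1}|\to1/\beta$ as $\eta\to0$. Thus the supremum of the convergence factor $r$, over all equations satisfying (H) with these $n,p,q$, equals $\alpha/\beta$.*

**Proof.** The numbers $w_i=-1/\lambda_i$ are the zeros, in order of increasing modulus, of
$$\chi_\eta(w)=\det(wI-w^2Q-P).$$
This real polynomial has degree $2n$, and its leading coefficient does not depend on $\eta$. The matrix $L^T-w\Lambda$ is upper bidiagonal with superdiagonal entries $-1$, so
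$$e_1^T(I-wQ)^{-1}\mathbf 1=e_1^T(L^T-w\Lambda)^{-1}e_n=\prod_i(1-q_iw)^{-1}.$$
By (5.1) and the determinant formula for a rank-one update,
$$\chi_\eta(w)\to w^{n-1}\big(\varphi(w)-p\big).$$
Hence $w_1,\dots,w_{n-1}\to0$, and the remaining zeros tend to the $n+1$ roots of $\varphi(w)=p$, all of which are nonzero.

(a) We show that no root of $\varphi(w)=p$ of least modulus is real. Let $\xi$ be a real root. Since $\varphi<p$ on $(-\infty,1/q]$, we have $\xi>1/q$. Since $\varphi(\xi)>0$, the number of indices $i$ with $1/q_i<\xi$ is even, and so at least two. Thus $\varphi$ has at least three zeros in the disc $|w|<\xi$, counted with multiplicity.

On the circle $|w|=\xi$ we have $|1-q_iw|\ge|1-q_i\xi|$. Hence $|\varphi(w)|\ge p$ there, with equality only at $w=\xi$. By Rouché's theorem, $\varphi-p'$ has at least three zeros in the disc for $0<p'<p$. Letting $p'\uparrow p$, we see that $\varphi-p$ has at least three zeros in the closed disc. The only one on the circle is $\xi$, and its multiplicity is at most two, because
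$$(\varphi'/\varphi)'(\xi)=-\xi^{-2}-\sum_i(\xi-1/q_i)^{-2}\ne0 .$$
So some root has modulus less than $\xi$, as required.

For small $\eta$, the zero $w_n$ is close to a root of least modulus, and is therefore not real. Its conjugate is another zero of the same modulus, and is not among $w_1,\dots,w_{n-1}$. Hence $|w_n|=|w_{n+1}|$, that is, $|\lambda_n|=|\lambda_{n+1}|$.

(b) By (3.4), $|w_n|\le\alpha<\beta\le|w_{n+1}|$ for every $\eta$. Some zero of $\chi_\eta$ tends to $\alpha$ and some zero tends to $\beta$. So $|w_n|\to\alpha$ and $|w_{n+1}|\to\beta$. Since $P>0$, Theorem 4.1 gives $r\to\alpha/\beta$. The bound $r\le\alpha/\beta$ for all equations follows from Theorems 3.1 and 4.1. □

**Remark 5.1.** Take $q_1=\dots=q_n=q$ in Example 5.1. By (5.1), $\rho(PQ)\to npq$. For $n\ge2$ we have $nc_n>1/4$, so we may choose $1/(4n)<pq<c_n$. For small $\eta$, every submultiplicative norm then satisfies $\|P\|\|Q\|\ge\rho(PQ)>1/4$, while Theorem 3.1 applies. So that theorem cannot be obtained from (1.3) by a choice of norm.

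**Remark 5.2.** The bound $(1-q)^n$ in (3.5) cannot be increased either. Let $q<1$, $p>(1-q)^n$ and $pq\ne c_n$. Then either Theorem 5.1(a) applies, or Theorem 5.1(b) applies with $1\notin[\alpha,\beta]$. In both cases $|\lambda_{n+1}|<1<|\lambda_n|$ fails for small $\eta$.

Multiplying the equation of Example 5.1 by $A^{-1}$ preserves (H), $P$ and $Q$. So $c_n$, $\alpha/\beta$ and $(1-q)^n$ remain optimal for the class $A=I$ of [3, 14].

Above the threshold, real solvents can fail to exist altogether.

**Theorem 5.2** *Let $p,q>0$. Suppose that $n$ is odd and $pq>c_n$, or that $n$ is even and $pq>c_{n-1}$. Then some equation of order $n$ satisfying (H), with $\rho(P)=p$ and $\rho(Q)=q$, has no real solvent.*

**Proof.** Let $n$ be odd. Put $a=p^n/(p+\eta)^{n-1}$, with $\eta>0$ so small that $aq>c_n$. Define
$$A=\eta N+a\,e_ne_1^T,\qquad B=I-N,\qquad C=qI .$$
Then (H) holds and $\rho(Q)=q$. The polynomial $\det(tB-A)=t^n-a(t+\eta)^{n-1}$ has $p$ as its only positive zero, so $\rho(P)=p$. With $z=-\lambda$, the eigenvalues of the QEP correspond to the zeros of
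$$\det(zB-C-z^2A)=(z-q)^n-az^{n+1}(1+\eta z)^{n-1}.$$
This is negative for real $z<q$, because $n$ is odd. It is negative for $z\ge q$, because $(z-q)^n\le(c_n/q)z^{n+1}<az^{n+1}$. So the QEP has no real eigenvalue. A real matrix of odd order has a real eigenvalue, and (1.5) excludes a real solvent.

Let $n$ be even. Take the direct sum of the example of order $n-1$ with the scalar coefficients $(p',1,q')$, where $0<p'\le p$, $0<q'\le q$ and $4p'q'<1$. The only real eigenvalues of the QEP are the two distinct roots of $p'\lambda^2+\lambda+q'$. Both are simple, with eigenvector $e_n$.

Suppose that $Y$ is a real solvent. The last row of (1.1) shows that $p'Y^2+Y+q'I$ is singular, so one of these roots is an eigenvalue of $Y$. By (1.5) and the evenness of $n$, so is the other. Then $e_n$ is an eigenvector of $Y$ for two distinct eigenvalues, which is impossible. □

We turn to the dimension-free conditions. For $\nu\in\{2,\infty\}$, let $\gamma_k^{(\nu)}$ be the supremum of all $\gamma$ such that, in every dimension, (H) and $\|P\|_\nu\|Q^k\|_\nu^{1/k}<\gamma$ imply the existence of the extreme solvents.

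**Theorem 5.3** *For every $k\ge1$,*
$$1-\frac1{k!}\le\mathrm e\,(k!)^{1/k}\gamma_k^{(\infty)}\le1,$$
$$1-\frac1{k!}\le\mathrm e\,(k!)^{1/k}\gamma_k^{(2)}\le\sqrt{1+\tfrac1k}\,\big(k\sqrt{k+1}\big)^{1/k}.$$
*In particular, $k\gamma_k^{(\nu)}\to1$ as $k\to\infty$ for both norms.*

**Proof.** The lower bounds follow from Theorem 3.2. For the upper bounds, take $p=1/\mathrm e$ and $q_1=\dots=q_n=1/n$ in Example 5.1. Since $nc_n=(n/(n+1))^{n+1}<1/\mathrm e$, we have $pq>c_n$. So there are no extreme solvents for small $\eta$. We let $\eta\to0$ and then $n\to\infty$.

The entries of $Q^k$ are $n^{-k}\binom{l-i+k-1}{k-1}$ in positions $(i,l)$ with $l\ge i$, and zero elsewhere. Hence
$$\|P\|_\infty\to\frac1{\mathrm e},\qquad\|Q^k\|_\infty=n^{-k}\binom{n+k-1}{k}\to\frac1{k!}.$$
This proves the bound for the $\infty$-norm.

For the 2-norm, apply to $A$, $B$, $C$ the similarity $M\mapsto\Omega M\Omega^{-1}$, where $\Omega=\operatorname{diag}(1,\omega,\dots,\omega)$ and $\omega=(nk)^{-1/2}$. It preserves (H) and the eigenvalues. We have $\|\Omega\mathbf 1\|_2\le\sqrt{1+1/k}$ and $\|\Omega^{-1}\mathbf 1\|_2\le n\sqrt k$. By (5.1),
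$$\lim_{\eta\to0}\|\Omega P\Omega^{-1}\|_2\le\frac1{\mathrm e}\sqrt{1+\tfrac1k}.$$
Also $0\le Q^k\le b_n\mathbf 1\mathbf 1^T$ with $b_n=n^{-k}\binom{n+k-2}{k-1}$, so
$$\|\Omega Q^k\Omega^{-1}\|_2\le nb_n\sqrt{k+1}\to\frac{k\sqrt{k+1}}{k!}.$$
This proves the bound for the 2-norm. The last assertion follows from $\mathrm e\,(k!)^{1/k}\sim k$. □

Eisenfeld's condition needs no sign hypotheses, and Yu and Dong [13, Remark 4.2] suggested that $B^{-1}C\ge0$ might be unnecessary for their algorithm under (1.4). Our last example shows that this hypothesis is essential once norms are replaced by spectral radii or by norms of powers.

**Example 5.2** Let $0<\delta<1/2$, $J=\begin{bmatrix}0&1\\1&0\end{bmatrix}$, and
$$A=\begin{bmatrix}\delta I_2&0\\I_2&\delta I_2\end{bmatrix},\qquad B=I_4,\qquad C=\begin{bmatrix}\delta I_2&-J\\0&\delta I_2\end{bmatrix}.$$
All of (H) holds except $B^{-1}C\ge0$. With $s=\delta\lambda^2+\lambda+\delta$, the determinant of the QEP is $s^4-\lambda^4$. So the eigenvalues are the solutions of
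$$\delta(\lambda+\lambda^{-1})=\zeta-1,\qquad\zeta^4=1 .$$
The value $\zeta=1$ gives $\lambda=\pm\mathrm i$. For each other value we have $|\zeta-1|>2\delta$, which gives one eigenvalue inside and one outside the unit circle. Hence $|\lambda_4|=|\lambda_5|=1$, and there is no extreme solvent. Yet $pq=\delta^2$, and $\|P\|\|Q^k\|^{1/k}\to0$ as $\delta\to0$ for every $k\ge2$.

Nonnegativity of $P$ and $Q$ alone is not enough either. For $n=2$, take $A=\delta I+N^T$, $B=I$ and $C=\delta I+N$. The determinant is $s^2-\lambda^2$, and the same argument gives $|\lambda_2|=|\lambda_3|=1$ with $pq=\delta^2$.

## 6. Concluding remarks

Under (H), the norms in Eisenfeld's condition can be replaced by spectral radii, and the constant $1/4$ must then be replaced by $n^n/(n+1)^{n+1}$. The whole loss can be caused by a single nonsymmetric coefficient, since only $C$ is nonsymmetric in Example 5.1. The same example determines the worst-case convergence factor of the MSD algorithm and, asymptotically, the best dimension-free constants.

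Two questions remain. For even $n$, the best constant for the existence of some real solvent, not necessarily an extreme one, lies between $c_n$ and $c_{n-1}$, and we have not determined it. For fixed $k\ge2$, Theorem 5.3 bounds $\gamma_k^{(2)}$ and $\gamma_k^{(\infty)}$ but does not give their exact values.
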